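# Repeated Bilateral Trade Without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated bilateral trade when an unrestricted adaptive adversary chooses the valuations and no trade may ever be subsidized. Posted prices suffer linear regret in this setting. Earlier work escaped this by smoothing the adversary, discounting the benchmark, or allowing deficits in some rounds. We show that none of these concessions is needed if the learner may use mechanisms that are truthful in expectation, and we determine the minimax regret up to logarithmic factors.

With full feedback the rate is $\sqrt T$, even against the best budget-balanced mechanism, a benchmark that can exceed the best fixed price by any factor. When the learner sees only whether the trade took place, the rate against the best fixed price is $T^{2/3}$. This is below the $T^{3/4}$ that posted prices must pay even against a smoothed adversary. Against the best mechanism, the one-bit rate is $T^{5/6}$. All our lower bounds hold for smooth i.i.d. valuations.

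## 1 Introduction

A seller owns an item, a buyer wants it, and each has a private valuation for it. An intermediary would like the item to change hands whenever the buyer values it more, using a mechanism that is incentive compatible, individually rational, and budget balanced. Myerson and Satterthwaite (1983) proved that these requirements generally rule out full efficiency, even when the distributions of the valuations are known.

Cesa-Bianchi et al. (2021) introduced an online version of the problem. The intermediary has no prior, posts prices to a new pair of traders in each round, and competes with the best fixed price. They showed that an adversary can force linear regret, even if the valuations are revealed after each round. Three ways around this followed. Azar et al. (2022) compete with half of the benchmark. Cesa-Bianchi et al. (2023), whose paper is our starting point, require the adversary to be smooth. Bernasconi et al. (2024) let the profit of some rounds subsidize others.

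These works all use posted prices, for a classical reason: truthful mechanisms that pass the buyer's entire payment to the seller are essentially lotteries over fixed prices (Hagerty and Rogerson, 1987). That characterization does not cover randomized mechanisms that may keep part of the payment. Such mechanisms can outperform every fixed price (Schwartz and Wen, 2018), even by an unbounded factor (Babaioff et al., 2026). We show that they also change what can be learned.

Let $s,b\in[0,1]$ be the valuations of the seller and the buyer, and let $g(s,b)=(b-s)^+$ be their *gap*. A *rule* is a Borel function $x:[0,1]^2\to[0,1]$ that vanishes when $b\le s$; it gives the probability of trade. A rule is *monotone* if it is nonincreasing in $s$ and nondecreasing in $b$. For $s<b$, let
$$
V_x(s,b)=\int_s^b x(s,z)\,dz,\qquad W_x(s,b)=\int_s^b x(z,b)\,dz,\qquad \Pi_x=gx-V_x-W_x .
$$

**Definition 1.** A *mechanism* is a monotone rule $x$ with $\Pi_x\ge0$ everywhere. The convex set of all mechanisms is denoted by $\mathcal M$.

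On reports $(s,b)$, the mechanism trades with probability $x(s,b)$. If it trades, the seller receives $p=s+W_x/x$ and the buyer pays $q=b-V_x/x$. Otherwise no money moves. These are the payments of Myerson (1981), so truthful reporting maximizes each trader's expected utility, whatever the other reports. Moreover, $\Pi_x\ge0$ gives
$$s\le p\le q\le b\qquad\text{in every realized trade.}$$
Individual rationality and budget balance therefore hold ex post. Conversely, by Myerson's payment identity, every truthful-in-expectation mechanism with these two properties has its rule in $\mathcal M$, up to worthless trades at $s=b$. The fixed prices $\mathbb I\{s\le p\le b,\ s<b\}$ form a subset $\mathcal P\subset\mathcal M$.

> **Learning protocol.** For $t=1,\dots,T$:
> 1. Knowing the entire past, the adversary privately chooses $v_t=(s_t,b_t)\in[0,1]^2$.
> 2. The learner chooses a mechanism $y_t\in\mathcal M$, possibly at random.
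> 3. The trade occurs with probability $y_t(v_t)$. Let $Z_t\in\{0,1\}$ be its indicator.
> 4. The learner receives feedback.

Write $g_t=g(v_t)$. The gain from trade of a rule $x$ in round $t$ is $\mathrm{GFT}_t(x)=g_t\,x(v_t)$. The regret against a benchmark $\mathcal C\in\{\mathcal P,\mathcal M\}$ is
$$
R_T(\mathcal C)=\sup_{x\in\mathcal C}\ \mathbb E\Big[\sum_{t=1}^T \mathrm{GFT}_t(x)-\sum_{t=1}^T\mathrm{GFT}_t(y_t)\Big].
$$
We consider the two extreme feedback models.

- **Full feedback.** The learner observes $v_t$.
- **One-bit feedback.** The learner observes only $Z_t$. The reports, the payments, and the coin of the lottery stay inside the mechanism, as they would if an escrow service ran it.

A distribution on $[0,1]^2$ is *$\sigma$-smooth* if it has a density bounded by $1/\sigma$. We use this notion only in lower bounds.

### 1.1 Overview of results

Table 1 compares the minimax rates that we prove with those known for posted prices.

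| Learner | Benchmark | Adversary | Full feedback | One-bit feedback |
|---|---|---|---|---|
| Posted prices | $\mathcal P$ | unrestricted | $\Theta(T)$ | $\Theta(T)$ |
| Posted prices | $\mathcal P$ | smooth | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(T^{3/4})$ |
| Mechanisms | $\mathcal P$ | either | $\tilde\Theta(\sqrt T)$, Thms. 2, 3 | $\tilde\Theta(T^{2/3})$, Thms. 1, 2 |
| Mechanisms | $\mathcal M$ | either | $\tilde\Theta(\sqrt T)$, Thms. 2, 3 | $\tilde\Theta(T^{5/6})$, Thms. 4, 5 |

*Table 1. Minimax regret with budget balance in every round. The first two rows are due to Cesa-Bianchi et al. (2021, 2023). "Smooth" refers to a sufficiently small constant $\sigma$.*

- With full feedback, a deterministic algorithm has regret $O(\sqrt T\log^{3/2}T)$ against all of $\mathcal M$, on every sequence of valuations (Theorem 3).
- With one bit, the regret against the best fixed price is $O(T^{2/3}\log T)$ (Theorem 1). Both of these exponents are optimal (Theorem 2).
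- With one bit, the regret against the best mechanism is $\Omega(T^{5/6})$ (Theorem 4) and $O(T^{5/6}\log^{1/6}T)$ (Theorem 5).

Thus the need for smoothing and the $T^{3/4}$ rate both come from the restriction to posted prices. Our results do not contradict the earlier lower bounds, because our mechanisms take reports and are truthful only in expectation over their own lottery.

This use of lotteries is necessary. If a $\{0,1\}$-valued monotone rule trades at $(s,b)$ and at $(s',b')$ with $b<s'$, then $\Pi_x(s,b')\le b-s'<0$. Hence the intervals $[s,b]$ on which a deterministic mechanism trades have a common point, and a fixed price dominates it (see also Drexl and Kleiner, 2015). The known linear lower bound therefore applies to every learner that only randomizes among deterministic mechanisms.

### 1.2 Technical challenges and our techniques

**The action space.** An adversary can hide the best price between any two grid points. Bernasconi et al. (2024) cover a whole interval of prices by paying the seller slightly more than the buyer pays, and they finance the deficit in other rounds. We finance it within the round, by making the probability of trade grow slowly with the gap. Babaioff et al. (2026) use this principle to build the mechanism behind their separation. Lemma 2 turns it into a general repair operation: a deficit of $\delta$ per trade can be removed from any monotone rule at an additive cost of $4\delta$.

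The class $\mathcal M$ is nonparametric, so we discretize it at all scales at once. A coarse approximation trades more often than a fine one. Mixing in a little of each coarse approximation cancels the variance term of mirror descent, which gives the $\sqrt T$ rate.

**The feedback structure.** The bit $Z_t$ measures the probability of trade rather than its value. For two nearby prices, we construct two mechanisms whose trade probabilities differ by exactly the difference between the gains of those prices. Both mechanisms lose little gain. This removes the costly exploration behind the $T^{3/4}$ bound for posted prices.

**Our $T^{5/6}$ lower bound.** Using duality, we build a distribution under which every near-optimal mechanism must raise its trade probability gradually across a certain square. We hide order $\delta^{-2}$ independent bits in that square, and knowing them is worth order $\delta$ per round. A mechanism with suboptimality $L$ reveals only $O(\delta^3(\delta+L))$ bits. Learning the hidden bits thus takes order $\delta^{-6}$ rounds or order $\delta^{-5}$ regret.

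### 1.3 Additional related works

Under global budget balance, posted prices achieve one-bit regret $\tilde O(T^{3/4})$ against an adversary (Bernasconi et al., 2024), and this is tight (Chen et al., 2025). External subsidies or interest improve the rate to $T^{5/7}$ (Lunghi et al., 2025; Ma et al., 2026). Jin (2026) obtains $T^{2/3}$ under global budget balance with the richer semi feedback.

Stronger benchmarks have been learned under distributional assumptions. Lunghi et al. (2026) compete with distributions over price pairs for smooth i.i.d. valuations. Shi et al. (2026) learn the Bayesian second best from samples of independent valuations. Di Gregorio et al. (2025, 2026) maximize profit against all truthful mechanisms with full feedback, for i.i.d. or smooth valuations.

Our multiscale algorithm is a form of algorithmic chaining (Cesa-Bianchi et al., 2017), which Di Gregorio et al. (2026) applied to bilateral trade. Han et al. (2020) showed, for first-price auctions, that one-sided approximations improve chaining. We combine this idea with relative-entropy projections (Koolen et al., 2010), which let us impose the budget constraints.

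## 2 Warm-up: the fixed-price benchmark

### 2.1 Discretization without smoothness

We start with two operations that produce mechanisms.

**Lemma 1 (Thinning).** *If $x\in\mathcal M$ and $u$ is a monotone rule, then $ux\in\mathcal M$. In particular, $gu\in\mathcal M$.*

*Proof.* The product is monotone. On the two segments over which $V$ and $W$ integrate, $u$ is at most $u(s,b)$. Hence $\Pi_{ux}\ge u\,\Pi_x\ge0$. For the last statement, note that $\Pi_g=0$. ∎

For $\delta>0$, let $\chi_\delta(r)=(1-4\delta/r)^+$, with $\chi_\delta(0)=0$. We also write $\chi_\delta$ for the rule $\chi_\delta(g)$.

**Lemma 2 (Repair).** *If $x$ is a monotone rule with $\Pi_x\ge-\delta x$, then $\chi_\delta x\in\mathcal M$ and $g\chi_\delta x\ge gx-4\delta$.*

*Proof.* Monotonicity and the last inequality are immediate. To check the budget, fix $(s,b)$ and let $\xi=x(s,b)$. We may assume $g>4\delta$ and $\xi>0$, since otherwise all the terms of $\Pi_{\chi_\delta x}(s,b)$ vanish.

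Let $a(r)=x(s,s+r)+x(b-r,b)\in[0,2\xi]$ and $A=\int_0^g a(r)\,dr$. By assumption, $A\le(g+\delta)\xi$. We must show that
$$\int_0^g\chi_\delta(r)a(r)\,dr\le\chi_\delta(g)\,g\,\xi .$$
This is clear if $A\le g\xi$, so suppose that $A>g\xi$. For $0\le r\le g$ we have
$$\chi_\delta(r)\le\chi_\delta(g)\Big(1-\frac{4\delta(g-r)}{g^2}\Big).$$
Indeed, for $r\le4\delta$ the left side is zero and the right side is nonnegative. For $r>4\delta$, we have $\chi_\delta(g)-\chi_\delta(r)=4\delta(g-r)/(rg)\ge4\delta(g-r)/g^2$.

Given $A$ and the bound $a\le2\xi$, the integral $\int_0^g(g-r)a(r)\,dr$ is smallest when $a$ is concentrated next to $g$. It is therefore at least $A^2/(4\xi)\ge g^2\xi/4$. It follows that
$$\int_0^g\chi_\delta(r)a(r)\,dr\le\chi_\delta(g)(A-\delta\xi)\le\chi_\delta(g)\,g\,\xi.\qquad∎$$

The *dyadic intervals of level $k$* partition $[0,1]$ into $2^k$ equal parts, each open on the right except the last. A *dyadic square of level $k$* is a product of two of them.

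For an interval $I$, let $a_I$ be the rule that trades when $s<b$ and $[s,b]$ meets $I$. For $x\in\mathcal M$ and $s<b$, let $x^{(k)}(s,b)$ be the value of $x$ at the upper-left corner of the level-$k$ square containing $(s,b)$. Then $x^{(0)}\ge x^{(1)}\ge\dots\ge x$.

**Claim 1 (Discretization).** *The rules $y_I:=\chi_{|I|}a_I$ and $\chi_{2^{1-k}}\,x^{(k)}$ are mechanisms.*

*Proof.* Both $a_I$ and $x^{(k)}$ are monotone, so it suffices to check the hypothesis of Lemma 2.

The intervals $[s,z]$ and $[z,b]$ both meet $I$ only if $z\in I$. Hence $\Pi_{a_I}\ge-|I|a_I$.

Now let $\delta=2^{-k}$, let $(s^-,b^+)$ be the corner associated with $(s,b)$, and put $\xi=x(s^-,b^+)$. For $z\le b$ we have $x^{(k)}(s,z)\le x(s^-,\min\{z+\delta,b^+\})$. This and the symmetric inequality give
$$
V_{x^{(k)}}(s,b)\le V_x(s^-,b^+)+(b+\delta-b^+)\xi,\qquad
W_{x^{(k)}}(s,b)\le W_x(s^-,b^+)+(s^--s+\delta)\xi .
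$$
Adding these and using $\Pi_x(s^-,b^+)\ge0$ yields $\Pi_{x^{(k)}}\ge-2\delta x^{(k)}$. ∎

### 2.2 Competing with a fixed price using one bit

Let $I$ be a dyadic interval of length $\delta<1$, and let $J$ be its parent. Define
$$
y_I^+=g\,y_I+(1-g)\chi_{2\delta}a_I,\qquad y_I^-=g\,y_J+(1-g)\chi_{2\delta}a_I .
$$

**Claim 2 (Cheap exploration).** *Both $y_I^\pm$ are mechanisms. They satisfy $y_I^+-y_I^-=gy_I-gy_J$ and $y_I^\pm\ge\chi_{2\delta}a_I$. In particular, $gy_I^\pm\ge ga_I-8|I|$.*

*Proof.* Let $u=\chi_{2\delta}/\chi_\delta$, with $0/0=0$. This is a nondecreasing function of $g$ with values in $[0,1]$. Since $\chi_{2\delta}a_I=u\,y_I=a_I\,y_J$, we can write
$$y_I^+=\big(1-(1-g)(1-u)\big)y_I,\qquad y_I^-=\big(1-(1-g)(1-a_I)\big)y_J .$$
Both multipliers are monotone rules, so Lemma 1 applies. The other statements follow from the definition and from $y_I,y_J\ge\chi_{2\delta}a_I$. ∎

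Fix $K=2^m\ge2$, and call the intervals of level $m$ *leaves*. For a distribution $p$ on the leaves, let $p(I)$ be the total mass of the leaves inside $I$.

> **Learning algorithm with one-bit feedback: Tree-Exp3.** Let $p_1$ be uniform on the leaves and let $\eta=1/(4K^2)$. In round $t$:
> 1. Draw a dyadic interval $I$ of level between $1$ and $m$ with probability
> $$\rho_t(I)=\frac{p_t(I)}{2K|I|}+\frac1{2K(K-1)} .$$
> 2. Draw a uniform sign $\xi$, run $y_I^\xi$, and observe $Z_t$.
> 3. Set $\hat r_t(i)=2\xi Z_t/\rho_t(I)$ for leaves $i\subseteq I$, and $\hat r_t(i)=0$ for the others.
> 4. Update $p_{t+1}(i)\propto p_t(i)e^{\eta\hat r_t(i)}$.

Over all $2K-2$ intervals, the first terms of $\rho_t$ sum to $1-1/K$ and the second terms sum to $1/K$.

**Theorem 1.** *Against every adaptive adversary, Tree-Exp3 satisfies*
$$R_T(\mathcal P)\le4K^2\ln K+(6m+5)\,T/K .$$
*For $K$ of order $T^{1/3}$, this is $O(T^{2/3}\log T)$.*

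*Proof.* Let $r_t(I)=\mathrm{GFT}_t(y_I)$, and let $\mathbb E_t$ condition on the past and on $v_t$. By Claim 2, the conditional mean of $2\xi Z_t$ given $I$ is $r_t(I)-r_t(J)$. These differences telescope along the ancestors of a leaf, and $y_{[0,1]}=0$. Hence $\mathbb E_t\hat r_t(i)=r_t(i)$. Moreover, $\eta|\hat r_t(i)|\le1$, and
$$\mathbb E_t\sum_ip_t(i)\hat r_t(i)^2\le\sum_I\frac{4p_t(I)}{\rho_t(I)}\le8K\sum_I|I|=8mK .$$
The standard exponential-weights inequality then gives, for every leaf $i$,
$$\mathbb E\sum_t\big(r_t(i)-\langle p_t,r_t\rangle\big)\le\frac{\ln K}\eta+8\eta mKT=4K^2\ln K+\frac{2mT}K .$$

Next, $\mathrm{GFT}_t(a_I)\ge r_t(i)$ for every leaf $i\subseteq I$. Gains are nonnegative, so Claim 2 gives
$$
\mathbb E_t\,\mathrm{GFT}_t(y_t)\ge\sum_I\frac{p_t(I)}{2K|I|}\big(\mathrm{GFT}_t(a_I)-8|I|\big)\ge\langle p_t,r_t\rangle-\frac{1+4m}K .
$$
Finally, a fixed price in leaf $i$ gains at most $\mathrm{GFT}_t(a_i)\le r_t(i)+4/K$ in round $t$. Adding the three bounds proves the theorem. ∎

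*Remark.* Cesa-Bianchi et al. (2023) count only the traders' surplus, which for a mechanism is $V+W$. Theorem 1 holds for that objective with one more logarithmic factor. Indeed, $y_I^\pm\ge\chi_{2\delta}a_I$ implies that the surplus of $y_I^\pm$ is at least $ga_I-2\int_0^1\min\{1,8\delta/r\}\,dr$, so the proof applies with $O(|I|\log K)$ in place of $8|I|$.

Lower bounds for posted prices do not carry over to our setting, since a learner can now beat every fixed price. The next theorem, proved in Appendix A, accounts for this.

**Theorem 2.** *There are absolute constants $c,\sigma>0$ with the following property. For every $T$ and every learner, some i.i.d. $\sigma$-smooth adversary forces $R_T(\mathcal P)\ge c\sqrt T$ under full feedback, and $R_T(\mathcal P)\ge cT^{2/3}$ under one-bit feedback.*

## 3 A $\sqrt T$ upper bound: full feedback and all mechanisms

Fix $K=2^m\ge2$. Let $\mathcal M_K$ be the polytope of monotone arrays $(x_{ij})_{0\le i<j\le K}$ with entries in $[0,1]$ such that $x_{0K}=1$ and
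$$\sum_{i<l<j}(x_{il}+x_{lj})\le(j-i)\,x_{ij}\qquad\text{for all }i<j. \tag{1}$$

Raising $x(0,1)$ to one keeps a mechanism in $\mathcal M$ and cannot reduce its gain, so we assume that all comparators have $x(0,1)=1$. Their grid values $x(i/K,j/K)$ then lie in $\mathcal M_K$, by lower Riemann sums for $V_x$ and $W_x$.

Conversely, extend an array in $\mathcal M_K$ to a rule by rounding $s$ up and $b$ down to the grid. Where the rounded indices satisfy $i<j$, the value of $\Pi$ is $1/K$ times the slack in (1). Elsewhere it is zero. We may therefore regard the points of $\mathcal M_K$ as mechanisms.

For a dyadic square $c$ of level $k\in\{1,\dots,m\}$, define
$$z_c(x)=x(\text{upper-left corner of the parent of }c)-x(\text{upper-left corner of }c)\in[0,1].$$
This is linear in $x$. With the losses $\ell_{t,c}=g_t\,\mathbb I\{v_t\in c\}$, telescoping over the levels gives
$$\langle\ell_t,z(x)\rangle=g_t-\mathrm{GFT}_t\big(x^{(m)}\big). \tag{2}$$

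Although level $k$ has $4^k$ squares, monotonicity implies
$$\sum_{c\text{ of level }k}z_c(x)\le2^{k+1}. \tag{3}$$
To see this, clip the arguments of $x$ to $[0,1]$. Then $z_c(x)$ is at most the increase of $x$ along the step $(-2^{-k},2^{-k})$ from the upper-left corner of $c$. These increases telescope along fewer than $2^{k+1}$ lines.

We run mirror descent in the coordinates $z$, dropping those that vanish on all of $\mathcal M_K$. Given rates $\eta_1,\dots,\eta_m$, write $\eta_c=\eta_k$ when $c$ has level $k$, and let
$$D(z,z')=\sum_c\frac1{\eta_c}\Big(z_c\ln\frac{z_c}{z'_c}-z_c+z'_c\Big).$$

> **Chain-Descent.** Set $\tilde z_{1,c}=2^{-k}$ for each square $c$ of level $k$. In round $t$:
> 1. Output $x_t\in\arg\min_{x\in\mathcal M_K}D(z(x),\tilde z_t)$.
> 2. Receive a loss vector $\hat\ell_t$, and set $\tilde z_{t+1,c}=z_c(x_t)\,e^{-\eta_c\hat\ell_{t,c}}$.

Each round solves a convex program with $O(K^2)$ variables and constraints.

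**Lemma 3.** *Let $\varphi(a)=e^{-a}-1+a$. For every $x\in\mathcal M_K$ and every sequence of loss vectors,*
$$
\sum_t\langle\hat\ell_t,z(x_t)-z(x)\rangle\le\sum_{k=1}^m\frac{3k2^k}{\eta_k}+\sum_t\sum_c\frac{z_c(x_t)}{\eta_c}\,\varphi(\eta_c\hat\ell_{t,c}).
$$

*Proof.* The remaining coordinates of each projection are positive, because $z\ln z$ has slope $-\infty$ at zero. Direct substitution gives
$$
\langle\hat\ell_t,z(x_t)-z(x)\rangle=D(z(x),z(x_t))-D(z(x),\tilde z_{t+1})+\sum_c\frac{z_c(x_t)}{\eta_c}\varphi(\eta_c\hat\ell_{t,c}).
$$
The Pythagorean inequality for Bregman projections (Cesa-Bianchi and Lugosi, 2006, Lemma 11.3) gives $D(z(x),z(x_t))\le D(z(x),\tilde z_t)$. The divergences therefore telescope to at most $D(z(x),\tilde z_1)$. By (3) and $z_c\le1$, level $k$ contributes at most $(2^{k+1}k\ln2+2^k)/\eta_k\le3k2^k/\eta_k$ to this divergence. ∎

> **Learning algorithm with full feedback.** Run Chain-Descent with $\eta_k=2^k/K$ and $\hat\ell_t=\ell_t$. In round $t$, use the mechanism
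> $$y_t=\sum_{k=0}^mw_k\,\chi_{2^{1-k}}\,x_t^{(k)},\qquad\text{where } w_0=\frac1K\text{ and } w_k=\frac{2^{k-1}}K\text{ for }k\ge1.$$

The weights sum to one, so $y_t\in\mathcal M$ by Claim 1.

**Theorem 3.** *For every sequence of valuations, this algorithm satisfies*
$$
\sup_{x\in\mathcal M}\sum_{t=1}^T\big(\mathrm{GFT}_t(x)-\mathrm{GFT}_t(y_t)\big)\le\tfrac32m(m+1)K+(4m+8)\,T/K .
$$
*For $K$ of order $\sqrt{T/\log T}$, this is $O(\sqrt T\log^{3/2}T)$.*

*Proof.* Apply Lemma 3 and (2), using $\varphi(a)\le a^2/2$ for $a\ge0$, together with $g_t^2\le g_t$ and $x\le x^{(m)}$. This gives
$$
\sum_t\mathrm{GFT}_t(x)\le\tfrac32m(m+1)K+\sum_tg_t\Big[x_t^{(m)}+\sum_{k=1}^m\frac{\eta_k}2\big(x_t^{(k-1)}-x_t^{(k)}\big)\Big](v_t).
$$
Since $\sum_{j<k}w_j=\eta_k/2$, the bracket equals $\sum_kw_kx_t^{(k)}$. By Lemma 2, the gain of this rule exceeds that of $y_t$ by at most $8\sum_kw_k2^{-k}=(4m+8)/K$. ∎

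## 4 A $T^{5/6}$ lower bound: one bit and all mechanisms

With full feedback, the two benchmarks have the same regret exponent. This section shows that one-bit feedback separates them.

**Theorem 4.** *There are absolute constants $c,\sigma>0$ with the following property. For every $T$ and every learner with one-bit feedback, some i.i.d. $\sigma$-smooth adversary forces $R_T(\mathcal M)\ge cT^{5/6}$.*

We rescale the valuations to $[0,7]$. This preserves monotonicity and the sign of $\Pi$, and it multiplies gains by $7$. Unmarked integrals are over $\{0\le s<b\le7\}$, and $\langle u,u'\rangle=\int uu'$. The letter $C$ denotes an absolute constant that may change from line to line.

### 4.1 The construction of the hard instances

**Two mechanisms.** Let $h(s,b)$ be the length of $[s,b]\cap[1,6]$. For $a\in\{1,2\}$, define the monotone rule
$$x_a=\tfrac15\max\{h,2a\}\,\mathbb I\{h\ge a\}.$$
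A rule of the form $\phi(h)$ with $\phi(0)=0$ has $\Pi=h\phi(h)-2\int_0^h\phi$. Therefore
$$\Pi_{x_a}=\tfrac{2a}5(2a-h)\,\mathbb I\{a\le h\le2a\}, \tag{4}$$
and both rules are mechanisms.

**The base density.** Let $Q_1=[0,1]\times[6,7]$ and $Q_2=[0,1]\times[5,6)$. Split the strip $\{s>1,\ 5\le b<6\}$ according to the gap:
$$Q_3=\{g\ge2\},\qquad Q_4=\{1\le g<2\},\qquad Q_5=\{0<g<1\}.$$
On these three regions, $h=g$. We weight the budget constraints by
$$\nu=\mathbb I_{Q_1}+\tfrac16\mathbb I_{Q_2}+10^{-4}\,\mathbb I_{Q_3}.$$
By Fubini's theorem, $\int\nu\,\Pi_x=-\int x\,\Phi$, where
$$\Phi(s,b)=\int_b^7\nu(s,z)\,dz+\int_0^s\nu(z,b)\,dz-g\,\nu(s,b).$$
On $Q_1$ we have $\Phi=7-2g<0$, and $\int_{Q_1}(2g-7)=5$. Outside $Q_1$ we have $\Phi\ge0$. More precisely,
$$\Phi\ge1-\tfrac g6\ \text{ on }Q_2,\qquad\Phi\ge\tfrac16-5\cdot10^{-4}\ \text{ on }Q_3,\qquad\Phi\ge\tfrac16\ \text{ on }Q_4\cup Q_5 .$$

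Let $\zeta$ equal $+1$ on the lower half of each vertical section of $Q_4$, $-1$ on the upper half, and $0$ outside $Q_4$. The unnormalized base density is
$$f=\frac1g\Big(\Phi\,\mathbb I\{h\ge1\}\,(1-\mathbb I_{Q_1})+\frac\zeta6\Big).$$
It is nonnegative and bounded.

For $x\in\mathcal M$, let $\theta_x(s)$ be the value of $x$ at the midpoint of the vertical section of $Q_4$ at $s$. Monotonicity gives $\int x\zeta=-\int_{Q_4}|x-\theta_x(s)|$. Combining this with the Fubini identity, we obtain
$$
L(x):=5-\int gxf=\int_{Q_1}(1-x)(2g-7)+\int\nu\,\Pi_x+\int_{\{h<1\}}x\,\Phi+\frac16\int_{Q_4}|x-\theta_x(s)| . \tag{5}
$$
All four terms are nonnegative, and all vanish at $x_1$. Thus $x_1$ is optimal for $f$, and $L(x)$ is the suboptimality of $x$.

**The perturbations.** Let $\Sigma=[\frac52,3]\times[\frac{21}4,\frac{23}4]\subset Q_3$. On $\Sigma$ we have $\frac94\le g\le\frac{13}4$ and $f>\frac1{20}$. Split $\Sigma$ into $n^2$ squares of side $\delta=1/(2n)$, where $n\ge2$. For such a square $c$, with lower-left corner $(s_c,b_c)$, let
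$$\psi_c(s,b)=\sin\frac{2\pi(s-s_c)}\delta\,\sin\frac{2\pi(b-b_c)}\delta\ \mathbb I_c(s,b).$$
For $\omega\in\{\pm1\}^{n^2}$, put $\psi_\omega=\sum_c\omega_c\psi_c$ and $f_\omega=f+\psi_\omega/20$. Then $f_\omega\ge0$ and $\int f_\omega=\int f$.

Let $\kappa=1/(2\int f)$. Adversary $\omega$ draws i.i.d. valuations with density $\kappa f_\omega$ on $\{s<b\}$, and spreads the remaining half of the mass uniformly on $\{b<s\}$. These densities are bounded by an absolute constant. Under adversary $\omega$, a mechanism $x$ has expected gain $\kappa\int gxf_\omega$ and trades with probability
$$P_\omega(x)=\kappa\int xf_\omega\le\tfrac12.$$

**Claim 3 (Value of information).** *For uniformly random $\omega$,*
$$\mathbb E\sup_{x\in\mathcal M}\int gxf_\omega\ge5+10^{-4}\delta .$$

*Proof.* Let $\tau=\delta/50$ and $x_\omega=(1-7\tau)x_1+7\tau x_2+\tau\psi_\omega$.

The function $\tau\psi_\omega$ is continuous, vanishes outside $\Sigma$, and has slope at most $2\pi/50<0.13$ in each coordinate. On $\Sigma$ we have $x_1=g/5$, so the slopes of $(1-7\tau)x_1$ exceed $0.19$ in absolute value. Hence $x_\omega$ is a monotone rule.

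Each $\psi_c$ integrates to zero along every row and column. Thus $\Pi_{\psi_\omega}$ vanishes outside $\Sigma$, and $|\Pi_{\psi_\omega}|\le g+2\delta\le4$ inside it. By (4), $\Pi_{x_2}\ge3/5$ on $\Sigma$. Since $7\cdot\frac35>4$, we conclude that $x_\omega\in\mathcal M$.

For $x_\omega$, the only nonzero contribution to (5) is the integral of $\nu\Pi$ over $Q_3$. Since $\int_{Q_3}\Pi_{x_2}=8/5$ and $\Sigma$ has area $1/4$,
$$L(x_\omega)\le10^{-4}\tau\big(7\cdot\tfrac85+1\big)=0.00122\,\tau .$$
The terms of $\int gx_\omega\psi_\omega$ that are linear in $\omega$ have mean zero, and $\int\psi_\omega^2=1/16$. Using $g\ge2$ on $\Sigma$, we get
$$\mathbb E\int gx_\omega f_\omega\ge5-0.00122\,\tau+\frac\tau{160}\ge5+\frac\tau{200}.\qquad∎$$

### 4.2 The cost of exploration

A mechanism is sensitive to $\omega$ only where its trade probability changes steeply. The next claim shows that steep changes are costly.

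**Claim 4 (Rigidity).** *For every $x\in\mathcal M$, both $\sum_c\langle\psi_c,x\rangle^2$ and $\sum_c\langle\psi_c,gx\rangle^2$ are at most $C\delta^3(\delta+L(x))$.*

*Proof.* We proceed in three steps.

*Step 1: $x$ is close to a function that is Lipschitz in $b$.* We omit the subscript $x$. Since $\partial_sW=-x$ almost everywhere, we have $\partial_s(W/g)=-(V+\Pi)/g^2$. Also $x=(V+\Pi)/g+W/g$. For $s\in[\frac52,3]$ and $b\in[5,6)$, integrating from $s$ to $b-2$ gives
$$
x(s,b)=\frac{(V+\Pi)(s,b)}{b-s}+\int_s^{b-2}\frac{(V+\Pi)(z,b)}{(b-z)^2}\,dz+\frac12\int_{b-2}^bx(z,b)\,dz .
$$
Compare this with
$$
\lambda(s,b)=\frac{V(s,b)}{b-s}+\int_s^{b-2}\frac{V(z,b)}{(b-z)^2}\,dz+\frac12\int_{b-2}^{b-1}\theta(z)\,dz .
$$
We have $0\le V\le g$ and $0\le\partial_bV\le1$, and all the gaps in the denominators are at least $2$. The three terms of $\lambda$ are therefore Lipschitz in $b$ with constants $\frac12$, $\frac32$, and $\frac12$. In particular, $\lambda(s,\cdot)$ is $4$-Lipschitz.

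The difference $x-\lambda$ involves only $\Pi$ on $Q_3$, $x-\theta$ on $Q_4$, and $x$ on $Q_5$, with bounded coefficients. Equation (5) controls the $L^1$ norm of each, so
$$\int_{5/2}^3\int_5^6|x-\lambda|\,db\,ds\le C\,L(x). \tag{6}$$

*Step 2: the increments of $x$ are small.* Fix $s\in[\frac52,3]$. Let $[b_j,b_j+\delta]$ be the $j$-th row of $\Sigma$, and let $\Delta_j(s)=x(s,b_j+\delta)-x(s,b_j)$.

Take a value $u$ strictly between $x(s,b_j)$ and $x(s,b_j+\delta)$, and let $d=\min\{|u-\lambda(s,b_j)|,1\}$. The function $\lambda(s,\cdot)-u$ has constant sign on $(b_j-d/4,\,b_j+d/4)\subset[5,6]$. In contrast, $x(s,\cdot)-u$ is negative up to $b_j$ and positive from $b_j+\delta$ on. Hence $u$ lies between $x(s,b)$ and $\lambda(s,b)$ for a set of $b$ of measure at least $d/4-\delta$.

The integral of $d$ over these values of $u$ is at least $\Delta_j(s)^2/4$. Different rows have disjoint ranges of $u$, of total length at most one. Integrating over $u$ therefore gives
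$$\int_5^6|x-\lambda|\,db\ge\frac1{16}\sum_j\Delta_j(s)^2-\delta. \tag{7}$$

*Step 3: conclusion.* Let $c$ lie in row $j$. Since $\psi_c$ integrates to zero along columns, $|\langle\psi_c,x\rangle|\le\delta\int_{s_c}^{s_c+\delta}\Delta_j(s)\,ds$. By Cauchy–Schwarz,
$$\sum_c\langle\psi_c,x\rangle^2\le\delta^3\int_{5/2}^3\sum_j\Delta_j(s)^2\,ds. \tag{8}$$
Together with (6) and (7), this proves the first bound.

On each square, $g$ is within $\delta$ of its value at the center. Hence $|\langle\psi_c,gx\rangle|\le4|\langle\psi_c,x\rangle|+\delta^3$. There are $1/(4\delta^2)$ squares, so the second bound follows. ∎

Let $\omega^c$ be $\omega$ with coordinate $c$ flipped, and let $\mathrm{kl}$ be the relative entropy between Bernoulli distributions.

**Claim 5 (Cost of exploration).** *For every $x\in\mathcal M$ and every $\omega$,*
$$\sum_c\mathrm{kl}\big(P_\omega(x),P_{\omega^c}(x)\big)\le C\delta^3(\delta+L(x)).$$

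*Proof.* Let $\xi=x(\frac52,\frac{23}4)$, which is the maximum of $x$ on $\Sigma$. If $\xi=0$, the sum is zero, so assume $\xi>0$. Let $P=\min_{\omega'}P_{\omega'}(x)$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and all trade probabilities are at most $1/2$, the sum is at most $(C/P)\sum_c\langle\psi_c,x\rangle^2$.

If $L(x)\le1$, then $\int gxf_{\omega'}\ge3$ for every $\omega'$. Thus $P\ge3\kappa/7$, and Claim 4 gives the result.

Suppose instead that $L(x)>1$. On the rectangle $(1,\frac52)\times(\frac{23}4,6)\subset Q_3$, we have $x\ge\xi$ and $f_{\omega'}=f\ge1/C$. Hence $P\ge\xi/C$. Also $\sum_j\Delta_j(s)^2\le\xi$, so (8) gives $\sum_c\langle\psi_c,x\rangle^2\le\delta^3\xi$. The sum is then at most $C\delta^3\le C\delta^3L(x)$. ∎

### 4.3 Relating information and regret

*Proof of Theorem 4.* Draw $\omega$ uniformly and run the learner against adversary $\omega$. Let $H$ consist of the learner's random seed and the bits $Z_1,\dots,Z_T$, and let $\mathbb P_\omega$ be its law given $\omega$. Define
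$$\mu_c=\mathbb E[\omega_c\mid H],\qquad\Lambda=\delta T+\sum_t\mathbb E\,L(y_t).$$
Write $\mathrm I$ for mutual information. Pinsker's inequality, the independence of the coordinates of $\omega$, and the convexity of relative entropy give
$$\mathbb E\mu_c^2\le2\,\mathrm I(\omega_c;H)\le2\,\mathrm I(\omega_c;H\mid\omega_{-c})\le2\,\mathbb E\,\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^c}).$$
By the chain rule and Claim 5, $\sum_c\mathbb E\mu_c^2\le C\delta^3\Lambda$.

Each $y_t$ is a function of $H$. Cauchy–Schwarz and Claim 4 therefore give
$$
\mathbb E\sum_t\langle\psi_\omega,gy_t\rangle=\mathbb E\sum_{t,c}\mu_c\langle\psi_c,gy_t\rangle
\le\Big(T\sum_c\mathbb E\mu_c^2\Big)^{1/2}\Big(\sum_{t,c}\mathbb E\langle\psi_c,gy_t\rangle^2\Big)^{1/2}\le C\sqrt T\,\delta^3\Lambda .
$$
It follows that
$$\mathbb E\sum_t\int gy_tf_\omega\le5T-\sum_t\mathbb E\,L(y_t)+C\sqrt T\,\delta^3\Lambda .$$
By Claim 3, the regret averaged over $\omega$, in the original units, is at least
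$$\frac\kappa7\big(10^{-4}-C\sqrt T\delta^3\big)\Lambda .$$
Choose $n=\lceil C'T^{1/6}\rceil$, with the absolute constant $C'\ge2$ large enough that $C\sqrt T\delta^3\le10^{-4}/2$. Since $\Lambda\ge\delta T$, some $\omega$ forces regret $\Omega(\delta T)=\Omega(T^{5/6})$. ∎

## 5 A $T^{5/6}$ upper bound: one bit and all mechanisms

To match Theorem 4, we feed Chain-Descent with one-bit estimates of $\ell_t$. As in the Blind-Exp3 algorithm of Cesa-Bianchi et al. (2023), exploration and exploitation take place in separate rounds. Here, however, a single bit probes a whole diagonal of squares.

Index the squares of level $k$ by their column $i$ and row $j$. For $1\le k\le m$ and $0\le d<2^k$, the *diagonal* $(k,d)$ consists of the level-$k$ squares with $j-i=d$. There are fewer than $2K$ diagonals.

> **Learning algorithm with one-bit feedback: Blind-Descent.** Run Chain-Descent with all rates equal to $\eta=K^{-4}$. In round $t$, select each diagonal with probability $K^{-2}$, and select none with the remaining probability.
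> - If none is selected, run $\chi_{2/K}\,x_t^{(m)}$ and set $\hat\ell_t=0$.
> - If $(k,d)$ is selected, give each of its squares an independent uniform sign $\xi_c$. Let $A$ be the union of its squares with $\xi_c=1$ and all level-$k$ squares with $j-i>d$. Run $g\,\mathbb I_A$. Set $\hat\ell_{t,c}=2K^2\xi_cZ_t$ on the selected diagonal, and $\hat\ell_{t,c}=0$ elsewhere.

Moving up or left from a square increases $j-i$, so $\mathbb I_A$ is monotone for every choice of signs. By Lemma 1, $g\,\mathbb I_A$ is a mechanism.

**Theorem 5.** *Against every adaptive adversary, Blind-Descent satisfies*
$$R_T(\mathcal M)\le6mK^5+26\,T/K .$$
*For $K$ of order $(T/\log T)^{1/6}$, this is $O(T^{5/6}\log^{1/6}T)$.*

*Proof.* Suppose that the diagonal of $c$ is selected. If $v_t\in c$, then $2\xi_cZ_t$ has mean $g_t$. Otherwise $Z_t$ is independent of $\xi_c$, and the mean is zero. Squares with $j<i$ have $\ell_{t,c}=\hat\ell_{t,c}=0$. Therefore
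$$\mathbb E_t\hat\ell_t=\ell_t,\qquad\mathbb E_t\hat\ell_{t,c}^2\le4K^2,\qquad\eta|\hat\ell_{t,c}|\le1 .$$
By (3), $\sum_cz_c(x_t)\le4K$. Since $\varphi(a)\le a^2$ for $a\ge-1$, Lemma 3 and (2) give, for every $x\in\mathcal M$,
$$
\mathbb E\sum_t\big(\mathrm{GFT}_t(x)-\mathrm{GFT}_t(x_t^{(m)})\big)\le\frac{6mK}\eta+16\eta K^3T=6mK^5+\frac{16T}K .
$$
Exploration costs at most $2T/K$ in expectation, and the repair costs at most $8T/K$. ∎

## 6 Conclusions and open problems

Bilateral trade can be learned against an arbitrary adversary with mechanisms that are truthful in expectation and never subsidize a trade. The learner can compete with every such mechanism, and one bit per round suffices for sublinear regret. In each of the four settings we studied, smooth i.i.d. valuations are already as hard as adversarial ones, up to logarithmic factors.

Besides the logarithmic gaps, three questions remain open. The first is the minimax rate under intermediate feedback, such as when the learner sees the payments of completed trades or the coin of the lottery; our one-bit lower bounds do not cover these models. The second is how the rates change if each trader may send only a bounded number of bits to the mechanism. The third is whether a repair lemma holds in markets where several buyers or sellers compete.

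## A Missing proof from Section 2

*Proof of Theorem 2.* We hide a spike in a flat objective, as in Kleinberg and Leighton (2003). The base distribution is chosen so that no mechanism beats the best fixed price. As in Section 4, we rescale the valuations to $[0,7]$.

**The base density.** Let $E=([0,1]\times[2,6])\cup([1,5]\times[6,7])$ and $f_0=\mathbb I_E/g$. For $x\in\mathcal M$, integrating $\Pi_x\ge0$ over $Q_1=[0,1]\times[6,7]$ gives
$$\int gxf_0=\int_Ex\le\int_{Q_1}(2g-7)\,x\le5 .$$
Every fixed price $p\in[2,5]$ attains $(6-p)+(p-1)=5$.

**The perturbations.** Take $n\ge20$, $\delta=1/n$, and $0<\beta\le1/10$. For $k=1,\dots,n$, let $s_k=2+(k-1)\delta$. Let $\psi_k=\sin(2\pi(s-s_k)/\delta)$ on $[s_k,s_k+\delta]\times[6,7]$, and $\psi_k=0$ elsewhere. On this rectangle $3\le g\le5$, so $f_k=f_0+\beta\psi_k$ is at least $1/10$ there.

Let $\kappa=1/(2\int f_0)$. For $k=0,\dots,n$, adversary $k$ uses the density $\kappa f_k$ on $\{s<b\}$ and spreads the remaining mass uniformly on $\{b<s\}$. These densities are bounded by an absolute constant. For $k\ge1$, the fixed price $s_k+\delta/2$ has $\int gxf_k\ge5+3\beta\delta/\pi\ge5+0.9\,\beta\delta$.

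**From indistinguishability to regret.** For a nonnegative monotone function $u$, let $D_k(u)=\int_6^7\big(u(s_k,b)-u(s_k+\delta,b)\big)\,db$. Then
$$|\langle\psi_k,u\rangle|\le\delta D_k(u),\qquad\sum_kD_k(u)\le\int_6^7u(2,b)\,db .$$
The nonnegative variables $Y_k=\frac1{5T}\sum_tD_k(gy_t)$ therefore sum to at most one. In the original units, the regret against adversary $k$ is at least
$$\tfrac\kappa7\,\beta\delta T\,\big(0.9-5\,\mathbb E_kY_k\big).$$
Let $\mathbb P_k$ be the law of the learner's seed and feedback under adversary $k$, and let $\bar D=\frac1n\sum_{k\ge1}\mathrm{KL}(\mathbb P_0,\mathbb P_k)$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_k\mathbb E_kY_k\le\frac1n+\sqrt{\bar D/2}.$$
Hence, if $\bar D\le1/200$, some adversary forces regret $\Omega(\beta\delta T)$.

**Full feedback.** Bounding relative entropy by the $\chi^2$ divergence gives $\bar D\le10\kappa\beta^2T$. Taking $n=20$ and $\beta$ a small multiple of $T^{-1/2}$ yields regret $\Omega(\sqrt T)$.

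**One-bit feedback.** Let $P_k(y)=\kappa\int yf_k\le1/2$ be the trade probability of $y$. The mass on $[1,2]\times[6,7]$ gives
$$P_k(y)\ge\frac\kappa6\int_6^7y(2,b)\,db\ge\frac\kappa6D_k(y).$$
Also $|P_k(y)-P_0(y)|\le\kappa\beta\delta D_k(y)$. Therefore
$$\sum_k\mathrm{kl}\big(P_0(y),P_k(y)\big)\le12\kappa\beta^2\delta^2\sum_kD_k(y)\le12\kappa\beta^2\delta^2 .$$
By the chain rule, $\bar D\le12\kappa\beta^2\delta^3T$. Taking $\beta=1/10$ and $n=\lceil CT^{1/3}\rceil$, for a large enough absolute constant $C$, yields regret $\Omega(T^{2/3})$. ∎
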